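\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lt}{\mathcal{L}_2}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of the Soft IQC Reachability Bound\\ for Uncertain Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Yin, Packard, Arcak and Seiler that outer bounds the reachable set of a nonlinear system in feedback with a bounded, causal perturbation satisfying a soft integral quadratic constraint (IQC). The theorem assumes a local dissipation inequality and a matrix inequality for the stable IQC filter. The proof switches off the input of the perturbation when the state leaves the local region, and integrates once. It invokes no finite-horizon IQC lemma, Riccati equation or frequency domain condition, and the matrix inequality may be non-strict. We also repair a defect at the initial time. The published strict bound on the disturbance energy cannot hold there, and a scalar example shows that the theorem fails if the bound is simply restricted to later times. Our proof covers this restricted version for every trajectory that does not leave the local region instantly.
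\end{abstract}

\section{Introduction}

The forward reachable set (FRS) collects the states that an uncertain system can occupy at a given time. An outer bound on it certifies safety for all disturbances and perturbations at once. Yin, Packard, Arcak and Seiler \cite{YPAS} obtain such bounds from storage functions that satisfy a dissipation inequality on a local region, with the perturbation $\Delta$ described by integral quadratic constraints (IQCs) \cite{MR}. Their main result, \cite[Theorem~3]{YPAS}, allows soft IQCs.

This theorem faces two obstacles. A soft IQC applies only to finite-energy signals on an infinite horizon, and the dissipation inequality applies only while the state is in the local region. The proof in \cite{YPAS} treats them separately. It imports a finite-horizon lower bound from Fetzer, Scherer and Veenman \cite{FSV}, stated under a frequency domain condition on the multiplier, and then establishes invariance of a moving sublevel set. The later work \cite{YSA} on backward reachability imports the same lemma.

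Here one stopping time handles both obstacles. We follow the trajectory while it stays in the local region, and then set the input of $\Delta$ to zero. The resulting signals have finite energy, so the soft IQC applies as it stands. Its integrand is bounded by the dissipation inequality before the stopping time and by the assumed matrix inequality after it. Integration then shows that the stopping time is the final time.

There are several earlier routes from soft IQCs to finite horizons. Seiler \cite{S} uses the value of a linear quadratic differential game and a $J$-spectral factorization. This route is continued in \cite{CS} and applied to constant multipliers in \cite{BKAD}. Scherer and Veenman \cite{SV} obtain a terminal cost from the stabilizing solution of a Riccati equation. Those works have to construct a terminal cost or factorization suited to a stability proof. In the reachability theorem the terminal cost is part of the certificate, so no such construction is needed.

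The ingredients of our proof are known. Changing the future input of a causal operator is a device used in \cite{Goh,S,CS}, and the continuation step is the standard exit time argument, also used in \cite{YPAS}. The matrix inequality comes from \cite{FSV}, which is the closest earlier work. Read on its own, our estimate of the integral after the stopping time reproves the lower bound of that paper, and we claim no priority for it. Our comparison with \cite{FSV} rests on the statement quoted in \cite{YPAS,YSA}, not on its original proof.

The contributions are thus: (i) a proof of \cite[Theorem~3]{YPAS} by one chain of inequalities, directly from the definitions and under fewer hypotheses, and (ii) the exact condition that its invariance claim needs at the initial time.

Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:soft} contains the whole proof. The next two sections concern only the initial time: Section~\ref{sec:sos} treats sum-of-squares (SOS) certificates, and Section~\ref{sec:ex} gives the counterexample. Section~\ref{sec:con} concludes.

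\subsection{Notation}
Fix $t_0<T$. The spaces $\Lt$ and $\mathcal{L}_{2e}$ consist of the square integrable and locally square integrable signals on $[t_0,\infty)$. The real symmetric $n$-by-$n$ matrices are denoted by $\mathbb{S}^n$, and $\Omega^q_\alpha:=\{\xi:q(\xi)\le\alpha\}$. Differential relations along signals hold almost everywhere.

\section{Problem Setup}\label{sec:setup}

Consider a nonlinear system $G$ in feedback with a perturbation $\Delta$:
\begin{equation}\label{eq:G}
\dot x_G=f(t,x_G,l,w,\delta),\qquad v=r(t,x_G,l,w,\delta),\qquad l=\Delta(v).
\end{equation}
Here $x_G(t)\in\R^{n_G}$ is the state, $w$ is a disturbance, and $\delta$ is a measurable parameter with values in a set $\mathcal D$. The operator $\Delta:\mathcal{L}_{2e}\to\mathcal{L}_{2e}$ is causal and bounded, so it maps $\Lt$ into $\Lt$. Its input and output drive a stable filter $\Psi$:
\begin{equation}\label{eq:Psi}
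\begin{aligned}
\dot x_\psi&=A_\psi x_\psi+B_{\psi1}v+B_{\psi2}l,\qquad x_\psi(t_0)=0\in\R^{n_\psi},\\
z&=C_\psi x_\psi+D_{\psi1}v+D_{\psi2}l.
\end{aligned}
\end{equation}
As usual, stable means that $A_\psi$ is Hurwitz. Thus $v,l\in\Lt$ implies $x_\psi,\dot x_\psi,z\in\Lt$, and hence $x_\psi(t)\to0$.

\begin{definition}
Let $M$ be a symmetric matrix. We write $\Delta\in\mathrm{SoftIQC}(\Psi,M)$ if $\int_{t_0}^\infty z^\top Mz\,dt\ge0$ whenever $v\in\Lt$ and $l=\Delta(v)$. We write $\Delta\in\mathrm{HardIQC}(\Psi,M)$ if $\int_{t_0}^\tau z^\top Mz\,dt\ge0$ whenever $\tau\in[t_0,T]$, $v\in\mathcal{L}_{2e}$ and $l=\Delta(v)$.
\end{definition}

Put $x:=[x_G;x_\psi]$. Substituting $v=r(t,x_G,l,w,\delta)$ into \eqref{eq:Psi} gives the extended system
\[
\dot x=F(t,x,l,w,\delta),\qquad z=H(t,x,l,w,\delta).
\]
Fix an initial set $\X_0\subset\R^{n_G}$, a local region $\X_l\subset\R^{n_G}$, a number $R>0$, and a continuous function $h$ with $h(T)=1$. A \emph{trajectory} is a solution of \eqref{eq:G}--\eqref{eq:Psi} on $[t_0,T]$ with $x_G(t_0)\in\X_0$, with $x$ absolutely continuous, and with $v,l,w$ square integrable.

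\begin{assumption}\label{ass}
The disturbance obeys
\begin{equation}\label{eq:w}
\int_{t_0}^t w(s)^\top w(s)\,ds<R^2h(t)
\end{equation}
in one of two senses: (i) for all $t\in[t_0,T]$; or (ii) for all $t\in(t_0,T]$, and $x_G$ stays in $\X_l$ on $[t_0,t_0+\epsilon)$ for some $\epsilon>0$, which may depend on the trajectory.
\end{assumption}

Case (i) is the inequality printed in \cite{YPAS}. Case (ii) is explained in Remark~\ref{rem:start}. The FRS is the set of final states $x_G(T)$ of the trajectories that satisfy Assumption~\ref{ass}.

\section{Reachability Bounds with Soft IQCs}\label{sec:soft}

\begin{theorem}\label{thm}
Let $\Delta\in\mathrm{SoftIQC}(\Psi,M)$ be bounded and causal, with $A_\psi$ Hurwitz. Let $Y\in\mathbb{S}^{n_\psi}$ satisfy
\begin{equation}\label{eq:lmi}
\begin{bmatrix}A_\psi^\top Y+YA_\psi&YB_{\psi2}\\ B_{\psi2}^\top Y&0\end{bmatrix}
+\begin{bmatrix}C_\psi^\top\\ D_{\psi2}^\top\end{bmatrix}M\begin{bmatrix}C_\psi&D_{\psi2}\end{bmatrix}\preceq0 .
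\end{equation}
Let $V(t,x)$ be a $\mathcal C^1$ function, and put $\V:=V-x_\psi^\top Yx_\psi$. Given $q:\R^{n_G}\to\R$ and $\alpha\in\R$, suppose that for all $t\in[t_0,T]$, $\delta\in\mathcal D$ and all $x,l,w$,
\begin{subequations}\label{eq:cert}
\begin{align}
x_G\in\X_l\ &\Longrightarrow\ \frac{\partial V}{\partial t}+\frac{\partial V}{\partial x}F+H^\top MH\le w^\top w,\label{eq:diss}\\
x_G\in\X_0\ &\Longrightarrow\ V(t_0,[x_G;0])\le0,\label{eq:init}\\
\V(T,x)\le R^2\ &\Longrightarrow\ x_G\in\Omega^q_\alpha,\label{eq:final}\\
\V(t,x)\le R^2h(t)\ &\Longrightarrow\ x_G\in\X_l.\label{eq:local}
\end{align}
\end{subequations}
Then every trajectory satisfying Assumption~\ref{ass} has $\V(T,x(T))<R^2$ and $x_G(T)\in\Omega^q_\alpha$. In particular, $\Omega^q_\alpha$ contains the FRS.
\end{theorem}

\begin{proof}
Let $\tau$ be the largest time in $[t_0,T]$ such that $x_G$ stays in $\X_l$ on the half-open interval $[t_0,\tau)$. In either case of Assumption~\ref{ass}, inequality \eqref{eq:w} holds at $\tau$.

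Let $\tilde v$ equal $v$ up to time $\tau$ and zero afterwards. Let $\tilde l=\Delta(\tilde v)$, and let $\tilde x_\psi,\tilde z$ be the response of $\Psi$ to $(\tilde v,\tilde l)$. By causality, these signals agree with the original ones up to $\tau$. Since $\tilde v,\tilde l\in\Lt$, the soft IQC applies and $\tilde x_\psi(t)\to0$. After $\tau$ we have $\tilde v=0$, so \eqref{eq:lmi}, evaluated as a quadratic form at $[\tilde x_\psi;\tilde l]$, reads $\frac{d}{dt}(\tilde x_\psi^\top Y\tilde x_\psi)+\tilde z^\top M\tilde z\le0$. Using \eqref{eq:diss} before $\tau$ and this inequality after $\tau$ gives
\begin{equation}\label{eq:chain}
\begin{aligned}
0\le\int_{t_0}^\infty\tilde z^\top M\tilde z\,dt
&\le\int_{t_0}^\tau\Big(w^\top w-\frac{d}{dt}V(t,x(t))\Big)dt-\int_\tau^\infty\frac{d}{dt}\big(\tilde x_\psi^\top Y\tilde x_\psi\big)\,dt\\
&=\int_{t_0}^\tau w^\top w\,dt+V(t_0,x(t_0))-\V(\tau,x(\tau)).
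\end{aligned}
\end{equation}
Hence $\V(\tau,x(\tau))<R^2h(\tau)$, by \eqref{eq:w} and \eqref{eq:init}. If $\tau<T$, continuity preserves this inequality along the original trajectory a little beyond $\tau$, and \eqref{eq:local} contradicts the maximality of $\tau$. So $\tau=T$, and \eqref{eq:final} applies.
\end{proof}

Theorem~\ref{thm} contains \cite[Theorem~3]{YPAS}. Conditions \eqref{eq:cert} are the four constraints of that theorem, and $Y$ is its matrix $Y_{22}$. We have not used its further hypotheses: strictness of \eqref{eq:lmi}, the frequency domain condition $\Pi_{22}<0$ on $\Pi=\Psi^\sim M\Psi$, uniqueness of solutions, and the special form of $h$ and $\mathcal D$. The other two theorems of \cite{YPAS} follow as well.

\begin{corollary}
If instead $\Delta\in\mathrm{HardIQC}(\Psi,M)$, then Theorem~\ref{thm} holds with $Y=0$ and without \eqref{eq:lmi}.
\end{corollary}

\begin{proof}
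Omit the truncation and end the integrals in \eqref{eq:chain} at $\tau$.
\end{proof}

This gives \cite[Theorem~2]{YPAS}. Taking $\Delta=0$, $M=0$ and no filter states gives the nominal result, \cite[Theorem~1]{YPAS}.

\begin{remark}[The initial time]\label{rem:start}
Assumption~1 of \cite{YPAS} requires both case (i) and $h(t_0)=0$. At $t=t_0$ this reads $0<0$, so taken literally it admits no disturbance. One repair is to drop $h(t_0)=0$, as we have done. The other, presumably intended, is to impose \eqref{eq:w} only for $t>t_0$. With that change alone the theorem is false (Section~\ref{sec:ex}).

The condition added in case (ii) is the weakest one under which the invariance claimed in the proof in \cite{YPAS}, namely
\begin{equation}\label{eq:tube}
\V(t,x(t))\le R^2h(t)\qquad\text{for all }t\in[t_0,T],
\end{equation}
is true. It is necessary, because \eqref{eq:tube} and \eqref{eq:local} keep $x_G$ in $\X_l$. It is sufficient, because once $\tau=T$ is known, \eqref{eq:chain} can be repeated at any time in $(t_0,T]$, and continuity covers $t_0$. The condition holds automatically if $\X_0$ lies in the interior of $\X_l$, as it does for every local region reported in the examples of \cite{YPAS}.
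\end{remark}

\section{Reachability Bounds with SOS Certificates}\label{sec:sos}

The certificates computed in \cite{YPAS} carry more information than \eqref{eq:cert}. There $\X_l=\{x_G:p(x_G)\le\eta\}$ for a polynomial $p$. The constraints of the program $sosopt_3$ provide polynomial multipliers $s_1\ge0$ and $s_6\ge\epsilon_2>0$ such that
\begin{equation}\label{eq:sos}
\frac{\partial V}{\partial t}+\frac{\partial V}{\partial x}F+H^\top MH\le w^\top w+(p-\eta)s_1,
\qquad (p-\eta)s_6\le\V-R^2h
\end{equation}
for all $t\in[t_0,T]$, $\delta\in\mathcal D$ and all $x,l,w$. Under an integrability condition, a standard comparison argument then removes the difficulty at $t_0$.

\begin{proposition}
In Theorem~\ref{thm}, replace \eqref{eq:diss} and \eqref{eq:local} by \eqref{eq:sos}. In place of Assumption~\ref{ass}, suppose that \eqref{eq:w} holds with ``$\le$'' on $[t_0,T]$ and that $s_1$ is integrable along the trajectory. Then $x_G(T)\in\Omega^q_\alpha$.
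\end{proposition}

\begin{proof}
Put $e(t):=\max\{p(x_G(t))-\eta,0\}$. By the first inequality in \eqref{eq:sos}, the computation \eqref{eq:chain} can be made at every $\tau\in[t_0,T]$, at the cost of one extra term:
\[
\V(\tau,x(\tau))-R^2h(\tau)\le\int_{t_0}^\tau s_1e\,dt .
\]
The second inequality in \eqref{eq:sos} now gives $\epsilon_2e(\tau)\le\int_{t_0}^\tau s_1e\,dt$. By Gr\"onwall's inequality, $e\equiv0$. Hence $\V(T,x(T))\le R^2$, and \eqref{eq:final} applies.
\end{proof}

The integrability condition holds if $w,l,\delta$ are bounded on $[t_0,T]$. It also holds if $\delta$ is bounded and $s_1$ has degree at most two in $(w,l)$.

\section{Example}\label{sec:ex}

We show that the condition on $x_G$ in Assumption~\ref{ass}(ii) cannot be deleted from Theorem~\ref{thm}. The example is a time-varying relative of known counterexamples for barrier functions with vanishing gradient, such as \cite[Example~1]{KAC}.

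Take $[t_0,T]=[0,1]$, $R=1$, $h(t)=t^2$, and the scalar system
\[
\dot x=1,\qquad v=0,\qquad \X_0=\{0\},\qquad \X_l=[-1,0].
\]
Let $\Delta=0$, $M=\operatorname{diag}(1,-1)$, and $\Psi=I_2$ with no states. The loop is well-posed, the IQC is both hard and soft, $\Pi_{22}=-1$, and \eqref{eq:lmi} holds strictly. Choose
\[
V(t,x)=\V(t,x)=t^2+(t-2x)^2+x^2,\qquad q(x)=x^2,\qquad\alpha=\tfrac14 .
\]
The left side of the dissipation inequality is $6x-l^2$, which is nonpositive on $\X_l$. This gives \eqref{eq:diss}, and $V(0,0)=0$ gives \eqref{eq:init}. The inequality $V(t,x)\le t^2$ holds only at $(t,x)=(0,0)$, which gives \eqref{eq:final} and \eqref{eq:local}. Finally, $w=0$ satisfies \eqref{eq:w} for all $t>0$.

Nevertheless $x(1)=1\notin\Omega^q_\alpha$. The trajectory leaves $\X_l$ instantly. In the proof in \cite{YPAS} this is the case where the exit time $T_2$ equals $t_0$, at which no strict inequality is available.

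\section{Conclusions}\label{sec:con}

The soft IQC reachability theorem follows from a single integration, once the input of the perturbation is switched off at the exit time from the local region. The same computation gives the hard IQC and nominal theorems. If the disturbance budget starts at zero, the proof requires that the trajectory not leave the local region instantly. This requirement cannot be dropped in general. It is automatic for initial states interior to the region, and it is unnecessary for SOS certificates whose multiplier $s_1$ is integrable along the trajectory.

\end{document}
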